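\documentclass{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{enumerate}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\numberwithin{equation}{section}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\lost}{\operatorname{lost}}

\begin{document}

\title{Informative simultaneous confidence intervals\\ for adaptive closed tests: the price of flexibility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
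Adaptive closed tests control the familywise error rate whatever rule is used at the interim analysis to drop hypotheses and to choose the remaining sample size. We ask whether they admit simultaneous confidence intervals that are valid for every such rule, reproduce the test decisions, and are informative, so that the bound for a rejected hypothesis moves away from the null value. We study two-stage trials with normal estimates and known, non-singular covariance. Consider the inverse normal method without binding futility boundaries, combined with Dunnett intersection tests or with a graphical test that exhausts its level. We prove that the desired intervals exist if and only if the second-stage sample size is bounded in advance. Without a bound, we determine the exact infimum of the worst-case non-coverage probability. For a hierarchical test of three independent endpoints at level $2.5\%$, with equally weighted stages, it is $6.3\%$. With a bound $N$, the best compatible monotone confidence bound for a rejected hypothesis is of order $N^{-1/2}$ when another continued hypothesis misses unadjusted significance, regardless of the sample size actually used. Explicit bounds are given for two hierarchically ordered endpoints.
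\end{abstract}

\section{Introduction}

\subsection{Informative confidence intervals after design adaptations}

A confirmatory trial with several hypotheses is expected to report confidence intervals that agree with its multiple test \citep{EMA17}. For stepwise tests, \citet{SB08} and \citet{G08} derived simultaneous confidence intervals (SCIs) that are compatible with the test in this sense. Their bound for a rejected hypothesis, however, often equals the null value, no matter how large the estimate is. \citet{BS14} and \citet{SB14} removed this defect by giving up some rejections. \citet{BKS24} formalized what it means for an SCI to be informative, and constructed such intervals for all graphical tests of \citet{B09}. \citet{KB26} carried the construction over to group sequential trials. In these papers the original test is replaced by a modified one.

The question of what to report is particularly pressing in adaptive trials; see \citet{A26} for a recent discussion. The adaptive closed tests of \citet{BK99} and \citet{H01} permit treatment selection and sample size reassessment, and their main attraction is that the adaptation rule need not be specified. Two kinds of SCIs share this robustness. Those of \citet{P05} are in general not compatible with the closed test. Those of \citet{M13} are compatible, but can stay at the null value after a rejection. To our knowledge it has not been decided whether better intervals exist. We decide this for normally distributed estimates and quantify what the flexibility costs.

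Let $M=\{1,\ldots,m\}$ and $H_j:\theta_j\le0$, $j\in M$. Each $\theta_j$ is measured in units of its first-stage standard error. Let $\xi$ and $\zeta$ be independent $N(0,\Sigma)$ vectors, where $\Sigma$ is a known, non-singular correlation matrix. The first stage yields the $z$-scores $X=\theta+\xi$. One then chooses a \emph{design} $d=(T,b)\in\cT\times\cB$ and observes the second-stage $z$-scores
\[
Y_j=b\,\theta_j+\zeta_j,\qquad j\in T.
\]
Here $T$ is the set of continued hypotheses, and $b^2$ is the ratio of the second-stage to the first-stage sample size per group. We regard $Y$ as a vector in $\rr^m$ whose components outside $T$ are ignored.

The family $\cT$ consists of non-empty subsets of $M$, contains $M$, and is closed under taking supersets. It may be the family of all non-empty subsets (treatment selection) or just $\{M\}$ (several endpoints). The set $\cB\subset(0,\infty)$ is countable, and we assume
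\[
B:=\sup\cB\in[1,\infty].
\]
An \emph{adaptation rule} is any measurable map $\delta$ from $X$ to a design.

Confidence bounds are measurable functions $L_j(x,y,d)\in[-\infty,\infty)$, and the intervals are $(L_j,\infty)$. They may depend on $\Sigma$, $\cT$ and $\cB$, but not on the rule. Their worst-case non-coverage probability is
\[
\err(L)=\sup_{\theta,\delta}P_{\theta,\delta}(L_j\ge\theta_j\text{ for some }j).
\]
We fix $\alpha\in(0,1/2)$ and call $L$ \emph{valid} if $\err(L)\le\alpha$.

\begin{definition}\label{def}
Let $R(x,y,T)\subseteq T$ be the rejection set of a multiple test. The bounds $L$ are \emph{compatible} with the test if $L_j\ge0$ is equivalent to $j\in R$. They are \emph{monotone} if, for each design, every $L_j$ is non-decreasing in all components of $(x,y)$. They are \emph{informative} if they are monotone and, for each design and each $j$,
\begin{enumerate}[(a)]
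\item $L_j\ne0$ for almost all $(x,y)$;
\item wherever $L_j$ is finite and non-zero, it increases strictly with $x_j$ and with $y_j$;
\item $L_j>-\infty$ if $H_j$ is rejected, or would be rejected for larger values of $x_j$ and $y_j$.
\end{enumerate}
\end{definition}

\begin{remark}
Property (a) corresponds to the notion of informativeness of \citet{BS14}. Properties (b) and (c) adapt the definition of \citet{BKS24} to two stages, with strictness waived on the null set $\{L_j=0\}$. In (c), a dropped hypothesis is treated like one behind a closed gate. Our negative results need only (a), or only monotonicity. Our constructions have all the listed properties.
\end{remark}

The next subsection describes the tests. Section~\ref{sec_results} contains the three main theorems: the exact price of an unrestricted sample size, an upper limit for compatible monotone bounds, and a construction that attains the order of this limit. Section~\ref{sec_examples} treats hierarchical testing and treatment selection, and Section~\ref{sec_discussion} discusses the scope of the results. The longer proofs are in the appendix.

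\subsection{Adaptive closed test procedures}

For each non-empty $J\subseteq M$, let $\phi_J(x,y,T)\in\{0,1\}$ be a test of $\bigcap_{j\in J}H_j$. It depends only on $x_J$, $J\cap T$ and $y_{J\cap T}$, and it vanishes if $J\cap T=\emptyset$. We put $\phi_\emptyset=0$ and abbreviate $\{k\}$ by $k$. The closed test \citep{MPG76} of the subfamily $J$ rejects
\[
R^J=\{j\in J:\ \phi_I=1\text{ for all }I\subseteq J\text{ with }j\in I\}.
\]
The procedure of interest is $R=R^M$. Clearly $R\cap J\subseteq R^J$. The conditional error function of $\phi_J$ is
\[
A_J(x)=\max_{T\in\cT}P\big(\phi_J(x,\zeta,T)=1\big).
\]
The first assumption is in force throughout. It gives familywise error control under every rule.

\begin{assumption}\label{a1}
Each $\phi_J$ is non-decreasing in $(x,y)$, and $EA_J(\xi)\le\alpha$.
\end{assumption}

The second assumption says that hypotheses with overwhelming evidence cause no multiplicity penalty for the others.

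\begin{assumption}\label{a2}
Let $j\in R^J(x,y,T)$. Then $j$ belongs to $R$ after either of the following changes:
\begin{enumerate}[(i)]
\item all $y_i$, $i\notin J$, are made sufficiently large, provided that $T\supseteq M\setminus J$;
\item all $x_i$, $i\notin J$, are made sufficiently large.
\end{enumerate}
\end{assumption}

The third assumption excludes degenerate tests. A pair $(J,k)$ with $k\in J$ is called \emph{essential} if $\phi_J$ and $\phi_{J\setminus k}$ are not the same function.

\begin{assumption}\label{a3}
For every essential pair $(J,k)$, the set $\{x:A_{J\setminus k}(x)<A_J(x)<1\}$ has positive Lebesgue measure.
\end{assumption}

Our two standard examples use the inverse normal method \citep{LW99}. Fix $w_1,w_2>0$ with $w_1^2+w_2^2=1$, and let $z=\Phi^{-1}(1-\alpha)$.

\paragraph{Combination tests.} Let $p_J(x_J)<1$ be a valid p-value for the intersection hypothesis that is non-increasing in $x_J$ and satisfies
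\[
\min_{j\in J}\Phi(-x_j)\le p_J(x_J)\le|J|\min_{j\in J}\Phi(-x_j).
\]
Examples are the p-value $P(\max_J\xi_j\ge\max_Jx_j)$ of \citet{D55} and, for non-negative correlations, the \v{S}id\'ak and Simes p-values. Put $f_J=\Phi^{-1}(1-p_J)$. For $J\cap T\ne\emptyset$, the test $\phi_J$ rejects if
\[
w_1f_J(x)+w_2f_{J\cap T}(y)\ge z .
\]

\paragraph{Graphical tests.} Let $\cT=\{M\}$. Let $\pi_j(J)$ be the weight of $H_j$ after all hypotheses outside $J$ have been removed from a graph by the algorithm of \citet{B09}. The test $\phi_J$ rejects if
\[
1-\Phi(w_1x_j+w_2y_j)\le\alpha\,\pi_j(J)\quad\text{for some }j\in J.
\]
We call the graph \emph{exhaustive} if $\sum_{j\in J}\pi_j(J)=1$ for all non-empty $J$. The Holm and the hierarchical test are exhaustive.

\begin{proposition}\label{prop_classes}
Combination tests and graphical tests satisfy Assumptions~\ref{a1}--\ref{a3}.
\end{proposition}

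\begin{proof}
Monotonicity is clear in both cases. For a combination test, validity of the p-values gives $A_J(x)\le\Phi((w_1f_J(x)-z)/w_2)<1$ and $EA_J(\xi)\le\alpha$. In Assumption~\ref{a2}, consider $I\ni j$ with $I\not\subseteq J$. Both $f_I(x)$ and $f_{I\cap T}(y)$ are finite, and the change sends one of them to $\infty$. Hence $\phi_I=1$ eventually. For Assumption~\ref{a3}, take $x_k$ with $|J|\Phi(-x_k)<1/2$. Then $f_J(x)\ge0$, so $A_J(x)$ is bounded away from zero, while $A_{J\setminus k}(x)\to0$ as the other components tend to $-\infty$.

For a graphical test, the level follows from the Bonferroni inequality. Removing a node of weight zero changes no other weight. In Assumption~\ref{a2}, either some member of $I\setminus J$ has positive weight in $I$, so that $\phi_I=1$ eventually, or $\phi_I=\phi_{I\cap J}=1$. Finally, an essential pair has $\pi_k(J)>0$. For fixed $x_k$, the value $A_J(x)<1$ is then bounded away from zero, and we conclude as before.
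\end{proof}

\section{The results}\label{sec_results}

\subsection{The price of an unrestricted sample size}

Consider a very small positive effect $\theta_j$. In a small second stage it behaves like zero, and an informative bound will exceed it almost whenever $H_j$ is rejected. In a very large second stage it is detected with near certainty, and its level passes to the other hypotheses. By choosing the sample size, the experimenter thus decides after the interim analysis which parameters act as true null hypotheses. This is harmless for the test, since rejecting $H_j$ is never an error. It is not harmless for the intervals.

To measure the effect, let
\[
a_J(x)=\max_{T\in\cT}P\big(R^J(x,\zeta,T)\ne\emptyset\big)\le A_J(x)
\]
be the part of the conditional error that the closed test can spend on rejections in $J$. Define
\begin{equation}\label{astar}
\alpha^*=\max_{J_1\subset\cdots\subset J_m}E\Big[\max_{1\le k\le m}a_{J_k}(\xi)\Big],
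\end{equation}
where the outer maximum is over all chains of subsets of $M$ with $|J_k|=k$. For arbitrary bounds $L$, let
\[
\lost(L)=\sup_{\theta\in(0,\infty)^m,\ \delta}P_{\theta,\delta}(L_j\le0\text{ for some }j\in R).
\]
This is the worst-case probability that a correct rejection of the closed test is not backed by a positive bound. It is zero if $L$ is compatible and has property (a) of Definition~\ref{def}.

\begin{theorem}\label{thm_price}
Let $B=\infty$ and let Assumptions~\ref{a1} and~\ref{a2} hold.
\begin{enumerate}[\upshape(a)]
\item All confidence bounds $L$ satisfy $\err(L)+\lost(L)\ge\alpha^*$.
\item For every $\varepsilon>0$ there are compatible informative bounds with $\err(L)\le\alpha^*+\varepsilon$.
\end{enumerate}
Hence $\alpha^*$ is the infimum of $\err(L)$ over all compatible informative bounds.
\end{theorem}

The proof is in Appendix~\ref{app_price}. Maximizing a conditional error over the sample size is the device by which \citet{PH95} and \citet{GBGK14} computed the error inflation of naive tests. Here it is applied to a test that does control its level, and to all confidence procedures at once, using effects on $m$ widely separated scales.

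\begin{remark}
Part (a) also restricts procedures that give up compatibility. Any valid bounds fail to back a correct rejection with worst-case probability at least $\alpha^*-\alpha$. This applies, for instance, to the intervals of \citet{BKS24} computed from inverse normal p-values, however their information weight is chosen. The bounds used for part (b) are very close to zero, and serve only to show that $\alpha^*$ is sharp.
\end{remark}

\subsection{An upper limit for compatible bounds}

The next theorem locates the outcomes at which information is lost. It also covers finite $B$.

\begin{theorem}\label{thm_upper}
Let Assumptions~\ref{a1} and~\ref{a2} hold, and let $k$ be an index with $EA_k(\xi)=\alpha$. Let $L$ be valid, compatible and monotone.
\begin{enumerate}[\upshape(a)]
\item Suppose that $k\in T$ and that $\phi_k(x_k+\eta,y_k+\eta,T)=0$ for some $\eta>0$. There is a finite constant $C$, depending only on the test, $\Sigma$ and $(x,y,T)$, such that
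\[
L_j(x,y,T,b)\le C/B\qquad\text{for all }j\in M,\ b\in\cB .
\]
In particular, if $B=\infty$, every rejected hypothesis has the bound $L_j=0$.
\item Suppose that $B=\infty$, that $T=\{j\}\in\cT$ with $j\ne k$, and that $A_k$ is continuous. Then
\[
L_j(x,y,T,b)\le\max\Big\{0,\ \frac{y_j+\Phi^{-1}(A_k(x_k))}{b}\Big\}.
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app_upper}. For combination tests and exhaustive graphs, every $k$ satisfies $EA_k(\xi)=\alpha$, and the condition on $\phi_k$ in (a) reads $w_1x_k+w_2y_k<z$. On the original scale, $C/B$ is $C$ times the standard error of the largest second stage that the protocol would have allowed. In (b), the limit for the selected treatment does not involve its own first-stage result. The result of a dropped treatment takes its place.

\subsection{Informative bounds for a bounded sample size}

For a rejected hypothesis define the \emph{margin}
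\[
\Delta_j(x,y,T)=\sup\{s\ge0:\ j\in R(x-s\one,y-s\one,T)\},\qquad\one=(1,\ldots,1).
\]
It is the amount by which all $z$-scores can be lowered before the rejection disappears.

\begin{theorem}\label{thm_exist}
Let Assumptions~\ref{a1} and~\ref{a3} hold. There is a continuous, strictly increasing function $h$ on $[0,\infty)$, with $h(0)=0$ and $h(s)$ proportional to $s$ for $s\ge1$, that depends only on the test, $\cT$, $\alpha$ and $\Sigma$ and has the following property. For every $\cB$ with $B<\infty$ there are valid, compatible and informative bounds with
\begin{equation}\label{bounds}
L_j=\frac{\Phi(x_j+y_j)\,h(\Delta_j)}{B}\qquad\text{for }j\in R .
\end{equation}
\end{theorem}

The function $h$ is constructed in Appendix~\ref{app_exist}. The factor $\Phi(x_j+y_j)$ only provides strict monotonicity. The idea is that, with a bounded sample size, a positive effect is missed with positive probability. The test then leaves part of its level unspent, and this part pays for a positive bound. \citet{G09} used unspent level in a related way, for Bonferroni-based tests whose local levels sum to less than $\alpha$. Theorem~\ref{thm_exist} applies even if every intersection test has exact level $\alpha$.

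The three theorems combine to the following answer.

\begin{corollary}\label{cor}
Let $m\ge2$, and consider a combination test or an exhaustive graphical test.
\begin{enumerate}[\upshape(a)]
\item Valid, compatible and informative bounds exist if and only if $B<\infty$.
\item Fix $(x,y,T)$ such that $H_j$ is rejected with $\Delta_j>0$, and $w_1x_k+w_2y_k<z$ for some $k\in T$. The supremum of $L_j(x,y,T,b)$ over all valid, compatible and monotone bounds lies between $c/B$ and $C/B$. The constants $0<c\le C<\infty$ depend neither on $\cB$ nor on $b$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Proposition~\ref{prop_classes} and the three theorems, it remains to show that $\alpha^*>\alpha$. Take a two-element set $J=\{j,k\}$, labelled so that $\pi_j(J)>0$ in the graphical case. We have $a_k=A_k<1$ and $Ea_k(\xi)=\alpha$. For fixed $x_k$, $a_J(x)\to1$ as $x_j\to\infty$. Thus $a_J>a_k$ on a set of positive measure, and $\alpha^*\ge E\max\{a_k(\xi),a_J(\xi)\}>\alpha$.
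\end{proof}

\section{Examples}\label{sec_examples}

\subsection{Hierarchical testing with an unrestricted sample size}

In the hierarchical test, $H_j$ is rejected if $Z_i=w_1X_i+w_2Y_i\ge z$ for all $i\le j$. The set $R^J$ is non-empty exactly if the first hypothesis in $J$ is significant. Hence $a_J(x)=\Phi((w_1x_{\min J}-z)/w_2)$. The chain $\{m\}\subset\{m-1,m\}\subset\cdots$ contains all $m$ of these functions, so that
\begin{equation}\label{hier}
\alpha^*=P\Big(w_1\max_j\xi_j+w_2V\ge z\Big),
\end{equation}
where $V$ is standard normal and independent of $\xi$. This is the error rate of picking the best endpoint at the interim analysis and testing it with no multiplicity adjustment. For independent endpoints it tends to one as $m\to\infty$.

For independent endpoints and $w_1=w_2$, \eqref{hier} is the familiar Dunnett probability with correlation $1/2$. Table~\ref{tab} gives its values. It also gives the common critical value at which $\alpha^*$ falls to $0.025$. By Theorem~\ref{thm_price}, compatible informative $97.5\%$ intervals exist above this value and do not exist below it. The value is close to that of the Bonferroni test.

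\begin{table}[ht]
\centering
\begin{tabular}{l|ccc}
Number of endpoints $m$&2&3&4\\\hline
$\alpha^*$ for the critical value $1.96$&0.045&0.063&0.078\\
Critical value with $\alpha^*=0.025$&2.21&2.35&2.44\\
Bonferroni critical value&2.24&2.39&2.50
\end{tabular}
\caption{Hierarchical test of independent endpoints with $w_1=w_2$ and $B=\infty$ (rounded values).}
\label{tab}
\end{table}

\subsection{Treatment selection}

Consider the combination test with Dunnett p-values, and let any non-empty set of treatments be allowed to continue. The conditional error of $\phi_J$ is exhausted by continuing only the best treatment in $J$. Therefore
\[
\alpha^*=\max_{J_1\subset\cdots\subset J_m}P\Big(w_1\max_kf_{J_k}(\xi)+w_2V\ge z\Big).
\]
Suppose that $B=\infty$ and only treatment $j$ is continued. By Theorem~\ref{thm_upper}(b), all valid, compatible and monotone bounds satisfy
\[
L_j\le\max\Big\{0,\ \frac{w_1\min_{k\ne j}x_k+w_2y_j-z}{w_2b}\Big\}.
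\]
For instance, take two doses, $w_1=w_2$ and $\alpha=0.025$. Let $x=(4,0)$, continue the first dose, and observe $y_1=2.5$. Both combination statistics needed to reject $H_1$ exceed $4.4$. Nevertheless $L_1=0$, because $2.5/\sqrt2<1.96$. Uninformative bounds of the kind produced by the method of \citet{M13} can therefore not be avoided by another monotone construction.

\subsection{Two endpoints with a bounded sample size}

For a primary and a secondary endpoint, the construction can be made explicit. Let $m=2$, let $\rho\in(-1,1)$ be the correlation, and put $g=w_1+w_2b$ and $\bar g=w_1+w_2B$. The unadjusted inverse normal bound for $\theta_j$ is $(Z_j-z)/g$.

\begin{proposition}\label{prop_two}
Consider the hierarchical test with $m=2$ and $B<\infty$.
\begin{enumerate}[\upshape(a)]
\item For every $\rho$, the following bounds are valid, compatible and informative:
\[
(L_1,L_2)=\begin{cases}
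\Big(\dfrac{Z_1-z}{g},\ -\infty\Big)&\text{if }Z_1<z,\\[2ex]
\Big(\dfrac{Z_1-z}{g+\bar g},\ \dfrac{Z_2-z}{g}\Big)&\text{if }Z_1\ge z.
\end{cases}
\]
\item Let $\rho\ge0$ and $w_1\ge w_2$. Let $L'$ be valid and compatible, and suppose that, for a given $b$, $L_1'=\lambda(Z_1,Z_2)$ with $\lambda$ non-decreasing. Then, for every $z_2<z$,
\[
\limsup_{z_1\to\infty}\frac{\lambda(z_1,z_2)}{z_1}\le\frac1{g+\bar g}.
\]
\end{enumerate}
\end{proposition}

The proof is in Appendix~\ref{app_two}. The primary endpoint keeps the fraction $g/(g+\bar g)$ of its unadjusted bound, and (b) shows that this fraction cannot be raised within the stated class. Suppose that two stages of equal size and weight are planned and carried out as planned. The fraction is $1/2$ if no increase was allowed. It is $2/5$ if the second stage could have been four times as large, and $1/3$ if it could have been nine times as large.

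\section{Discussion}\label{sec_discussion}

The critical values of an inverse normal test are the same whichever sample sizes the protocol allows. For confidence intervals that reproduce the decisions of a closed test, the option to enlarge the trial has a cost even when it is not used. For the tests in Corollary~\ref{cor}, compatibility, informativeness and an unrestricted sample size cannot all be had with valid intervals. A trial that wants the first two should fix a maximal sample size, and keep it as small as is realistic. A trial that wants the last two has to change the test, as in the approach of \citet{BKS24}.

\paragraph{Futility boundaries.} A binding futility boundary can violate Assumption~\ref{a2}. The proof of Theorem~\ref{thm_price}(a) uses only part (i) of that assumption, and only at interim results where the inner maximum in \eqref{astar} is attained by a proper subset of $M$. If (i) holds just for $x$ in some continuation region, the inequality therefore remains true with $a_J$, $J\ne M$, set to zero outside that region. Theorem~\ref{thm_exist} does not use Assumption~\ref{a2}.

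\paragraph{Restrictions and outlook.} We have assumed two stages, normal estimates, a known correlation matrix, and local tests that depend on the data only through the stagewise $z$-scores. The negative results concern coverage under all adaptation rules. They do not apply to a single binding rule, or to protocols that force treatments to be dropped. Theorem~\ref{thm_exist} gives the right order in $B$, but its constants are not optimized. Sharp explicit bounds beyond Proposition~\ref{prop_two} remain to be found. For $B=\infty$ and general tests with $\alpha^*=\alpha$, Theorem~\ref{thm_price} leaves open whether the infimum is attained.

\appendix

\section{Two auxiliary results}

Let $P_{u,v}$ be the law of $(u+\xi,v+\zeta)$, and $E_{u,v}$ the corresponding expectation. Put $C_0=(2m/\lambda_{\min}(\Sigma))^{1/2}$, and let $e_j$ be the $j$th unit vector.

\begin{lemma}\label{lem_gauss}
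If all components of $(u,v)$ and $(u',v')$ differ by at most $r$, then every measurable $f$ with $0\le f\le1$ satisfies
\[
|E_{u,v}f-E_{u',v'}f|\le C_0r\qquad\text{and}\qquad E_{u,v}f\ge e^{-C_0^2r^2}(E_{u',v'}f)^2 .
\]
\end{lemma}

\begin{proof}
The Mahalanobis distance $D$ between the two means is at most $C_0r$. The total variation distance is $2\Phi(D/2)-1\le D$. The likelihood ratio has second moment $e^{D^2}$, so the second claim follows from the Cauchy--Schwarz inequality.
\end{proof}

Both general constructions use the same bounds for hypotheses that are not rejected. With $\sup\emptyset=-\infty$, they are
\begin{equation}\label{neg}
L_j=\sup\{\mu\le0:\ j\in R(x-\mu e_j,\,y-b\mu e_j,\,T)\}-\Phi(-x_j-y_j),\qquad j\notin R.
\end{equation}
In particular, $L_j=-\infty$ for $j\notin T$.

\begin{lemma}\label{lem_neg}
Suppose that on $\{j\in R\}$ the bound $L_j$ is non-negative, non-decreasing, almost everywhere positive, and strictly increasing in $x_j$ and $y_j$ where it is positive. Define $L_j$ by \eqref{neg} elsewhere. Then $L$ is compatible and informative. Moreover, if $\theta_j\le0$ and $L_j\ge\theta_j$, then
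\begin{equation}\label{shift}
j\in R(x-\theta_je_j,\,y-b\theta_je_j,\,T).
\end{equation}
\end{lemma}

\begin{proof}
The set $R$ grows with $(x,y)$. Hence the supremum in \eqref{neg} is non-decreasing, and it is finite whenever raising $x_j$ and $y_j$ can lead to rejection. The last term makes $L_j$ negative and, where finite, strictly increasing in $x_j$ and $y_j$. This proves the first claim. If $j\in R$, then \eqref{shift} follows from monotonicity. If $j\notin R$, the supremum in \eqref{neg} exceeds $\theta_j$, and monotonicity again gives \eqref{shift}.
\end{proof}

\section{Proof of Theorem~\ref{thm_price}}\label{app_price}

\subsection{Proof of Part (a)}

Relabel the hypotheses so that the chain $J_k=\{1,\ldots,k\}$ attains \eqref{astar}. Partition $\rr^m$ into measurable sets $S_1,\ldots,S_m$ such that the inner maximum is attained by $k$ on $S_k$. With $\beta_k=E[a_{J_k}(\xi)1\{\xi\in S_k\}]$, we have $\sum_k\beta_k=\alpha^*$.

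For $x\in S_k$, choose measurably a set $T(x)\in\cT$ that attains $a_{J_k}(x)$. Since $R^{J_k}$ depends on $T$ only through $T\cap J_k$, and $\cT$ is closed under supersets, we may assume that $T(x)\supseteq M\setminus J_k$.

Fix $\varepsilon>0$. We choose $b_k\in\cB$ and then $\theta_k>0$, successively for $k=m,m-1,\ldots,1$. Suppose that $\theta_{k+1},\ldots,\theta_m$ have been chosen. For $b_k\in\cB$, let
\[
Q_k=P_{0,v},\qquad v=b_k\,(0,\ldots,0,\theta_{k+1},\ldots,\theta_m).
\]
As $b_k\to\infty$, the second-stage scores outside $J_k$ tend to $\infty$. By Assumption~\ref{a2}(i) and Fatou's lemma, we can fix $b_k$ so that
\[
Q_k\big(X\in S_k,\ R(X,Y,T(X))\cap J_k\ne\emptyset\big)\ge\beta_k-\varepsilon .
\]
For $k=m$, any $b_m$ will do. Next choose $0<\theta_k\le\min\{\varepsilon,\varepsilon/b_k,\theta_{k+1}\}$, omitting the last term if $k=m$, so small that
\[
Q_k\big(0<L_j(X,Y,T(X),b_k)<\theta_k\text{ for some }j\big)\le\varepsilon .
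\]
This is possible because $Q_k$ does not depend on $\theta_k$, and the events decrease to the empty set as $\theta_k\downarrow0$. Consider, under the design $(T(X),b_k)$, the event
\[
N_k=\{X\in S_k,\text{ and some }j\in R\cap J_k\text{ has }L_j\le0\text{ or }L_j\ge\theta_k\}.
\]
By construction, $Q_k(N_k)\ge\beta_k-2\varepsilon$.

Now let the true parameter be $\theta=(\theta_1,\ldots,\theta_m)$, and use the rule $\delta(x)=(T(x),b_k)$ for $x\in S_k$. Then $N_k$ has probability $P_{\theta,b_k\theta}(N_k)$. We have $\theta_j\le\varepsilon$ for all $j$, and $b_k\theta_j\le b_k\theta_k\le\varepsilon$ for $j\le k$. By Lemma~\ref{lem_gauss}, this probability is at least $Q_k(N_k)-C_0\varepsilon$.

On $N_k$, either a rejected hypothesis has $L_j\le0$, or some $j\le k$ has $L_j\ge\theta_k\ge\theta_j$. The events $N_k$ are disjoint. Hence
\[
\err(L)+\lost(L)\ge\alpha^*-m(2+C_0)\varepsilon,
\]
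and we let $\varepsilon\to0$.\qed

\subsection{Proof of Part (b)}

Let $r=\varepsilon/C_0$. Put $L_j=r\,\Phi(x_j+y_j)/\max\{1,b\}$ for $j\in R$, and use \eqref{neg} otherwise. These bounds are compatible and informative by Lemma~\ref{lem_neg}.

Fix $\theta$ and a rule, and let $J(b)=\{j:\theta_j\le r/\max\{1,b\}\}$. If $L_j\ge\theta_j$, then $j\in J(b)$. Moreover, $H_j$ is then rejected on the actual data if $\theta_j>0$, and on the shifted data in \eqref{shift} if $\theta_j\le0$. In both data sets, the scores with index $i\in J(b)$ are at most $\xi_i+r$ and $\zeta_i+r$. Non-coverage therefore implies
\[
R^{J(b)}(\xi+r\one,\zeta+r\one,T)\ne\emptyset .
\]
The design $(T,b)$ is a function of $\xi+r\one$. The last event thus has probability $P_{r\one,r\one}(F)$, for a set of the form
\[
F=\{(x,y):R^{J(b(x))}(x,y,T(x))\ne\emptyset\}.
\]
All non-empty sets $J(b)$ belong to the chain obtained by sorting $\theta$. Conditioning on the first stage gives $P_{0,0}(F)\le\alpha^*$, and Lemma~\ref{lem_gauss} gives $P_{r\one,r\one}(F)\le\alpha^*+\varepsilon$.\qed

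\section{Proof of Theorem~\ref{thm_upper}}\label{app_upper}

Denote the given outcome by $(x^\circ,y^\circ)$ and the given design by $d=(T,b)$. We may assume that $t=L_j(x^\circ,y^\circ,d)>0$. In both parts $H_k$ is not rejected, so $j\ne k$. Put $e=\one-e_k$ and $\theta=te$. Since $\theta_k=0$, compatibility makes every rejection of $H_k$ a non-coverage.

For $T'\in\cT$ with $k\in T'$, let
\[
D(T')=\{(x,y):\ \phi_k=1,\ k\notin R(x,y,T')\}.
\]
The indicator of this set is non-increasing in all scores with index other than $k$. By Assumption~\ref{a2}(i) with $J=\{k\}$,
\[
\psi(r):=P_{0,re}(D(M))\downarrow0\qquad(r\to\infty).
\]
We use rules that choose $d$ when $X$ lies in a set $S$, and $(M,b')$ otherwise, where $b'\in\cB$. Under such a rule, the event $\{X\notin S,\ \phi_k=1,\ k\notin R\}$ has probability at most $\psi(b't)$.

\subsection{Proof of Part (a)}

Let $U=\{y:\ y\ge y^\circ,\ y_k\le y_k^\circ+\eta\}$ and $c=P(\zeta\in U)>0$. By Assumption~\ref{a2}(ii), for each $x_k$,
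\[
q_s(x_k):=P\big((x_ke_k+se,\ \zeta)\in D(T)\big)\to0\qquad(s\to\infty).
\]
We can therefore fix $s\ge\max_ix_i^\circ$ such that
\[
S=\{x:\ x_k^\circ\le x_k\le x_k^\circ+\eta,\ \ q_s(x_k)\le c/2,\ \ x_i\ge s\text{ for }i\ne k\}
\]
has probability $\gamma=P(\xi\in S)>0$. Neither $c$ nor $\gamma$ depends on $L$, $t$, $b$ or $\cB$.

Both designs continue $H_k$, so $\phi_k=1$ has probability $\alpha$. Given $X=x\in S$, the set $D(T)$ has conditional probability at most $q_s(x_k)\le c/2$. Hence
\[
P(k\in R)\ge\alpha-\tfrac c2P(X\in S)-\psi(b't).
\]
On the event $\{X\in S,\ Y\in U\}$ we have $\phi_k=0$, so it is disjoint from $\{k\in R\}$. On this event monotonicity gives $L_j\ge t=\theta_j$. Its probability is at least $c\,P(X\in S)$, and $P(X\in S)\ge\gamma$, because $U$ and $S$ are preserved by adding positive multiples of $e$. Validity now yields
\[
\alpha\ge\alpha+\tfrac12c\gamma-\psi(b't).
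\]
Choose $C>0$ with $\psi(C)<c\gamma/2$. Then $b't<C$ for every $b'\in\cB$. This gives $t\le C/B$ if $B<\infty$, and contradicts $t>0$ if $B=\infty$.\qed

\subsection{Proof of Part (b)}

Let $S=\{x:x^\circ\le x\le x^\circ+\eta\one\}$ with $\eta>0$. If $X\in S$ and $Y_j\ge y_j^\circ$, then $L_j\ge t$. Adding the rejections of $H_k$ outside $S$, we obtain
\[
\alpha\ge P(X\in S)\,\Phi(bt-y_j^\circ)+E\big[A_k(X_k)1\{X\notin S\}\big]-\psi(b't).
\]
Let $b'\to\infty$ and use $EA_k(X_k)=\alpha$. This gives $\Phi(bt-y_j^\circ)\le E[A_k(X_k)\mid X\in S]$. As $\eta\to0$, the right-hand side tends to $A_k(x_k^\circ)$. Solving for $t$ proves the claim.\qed

\section{Proof of Theorem~\ref{thm_exist}}\label{app_exist}

We may assume that an essential pair exists. Otherwise nothing is ever rejected, and $L\equiv-\infty$ will do. Write $\phi_J^s(x,y,T)=\phi_J(x-s\one,y-s\one,T)$. For a family $F=(F_T)_{T\in\cT}$ of events in $(x,y)$, put
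\[
W_u(F)=E\Big[\max_{T\in\cT}P\big((u+\xi,u+\zeta)\in F_T\mid\xi\big)\Big].
\]
This is the maximum of $P_{u,u}((X,Y)\in F_{T(X)})$ over all selection rules $T(\cdot)$. It is monotone and subadditive in $F$. If $F$ involves only scores with index in $J$, then $W_u(F)$ depends only on $u_J$, and Lemma~\ref{lem_gauss} gives
\begin{equation}\label{lip}
|W_u(F)-W_v(F)|\le C_0\max_{j\in J}|u_j-v_j| .
\end{equation}

\subsection{Three estimates}

The first lemma shows that level is saved by demanding a positive margin.

\begin{lemma}\label{lem_small}
For an essential pair $(J,k)$ and $s\ge0$, let
\[
F(J,k,s)=\{\phi_J=1\}\cap\big(\{\phi_{J\setminus k}=1\}\cup\{\phi_J^s=1\}\big).
\]
Let $\sigma(s)$ be the minimum of $\alpha-W_0(F(J,k,s))$ over all essential pairs. Then $\sigma$ is non-negative and non-decreasing, and $\sigma(s)>0$ for $s>0$.
\end{lemma}

\begin{proof}
The events decrease in $s$, and their conditional probability given $x$ is at most $A_J(x)$ for every $T$. Let $s>0$. By Assumption~\ref{a3} and the finiteness of $\cT$, it suffices to show that this inequality is strict for every $T$ whenever $A_{J\setminus k}(x)<A_J(x)<1$.

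Fix such $x$ and $T$. If $P(\phi_J(x,\zeta,T)=1)<A_J(x)$, there is nothing to prove. Otherwise this probability lies strictly between $A_{J\setminus k}(x)$ and $1$. Then $\{y:\phi_J=1,\ \phi_{J\setminus k}=0\}$ has positive measure. By Fubini's theorem and monotonicity, it meets a non-null family of lines $r\mapsto y+r\one$ in intervals of positive length.

On each of these lines $\phi_J$ vanishes for sufficiently negative $r$, because it is monotone and not identically one in $y$. The lower end of the interval is therefore the finite point at which $\phi_J$ switches to one. Points of the interval whose parameter $r$ is less than $s$ above this end have $\phi_J^s=0$. Thus $\{\phi_J=1\}\setminus F(J,k,s)$ has positive conditional probability.
\end{proof}

The second lemma bounds the level that remains unspent when a positive effect may be missed. Let $\kappa$ be the minimum of $E[(A_J(\xi)-A_{J\setminus l}(\xi))^+]$ over all essential pairs $(J,l)$. By Assumptions~\ref{a1} and~\ref{a3}, $0<\kappa\le\alpha$.

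\begin{lemma}\label{lem_slack}
Let $(J,l)$ be essential, and suppose that $\phi_{J\setminus l}=\phi_I$ for some $I\subseteq J\setminus l$. If $v$ vanishes on $I$ and $\max_j|v_j|\le r$, then
\[
W_v(\{\phi_I=\phi_J=1\})\le\alpha-\tfrac13\kappa^2e^{-C_0^2r^2}.
\]
\end{lemma}

\begin{proof}
Let $T(\cdot)$ attain $W_v$, and evaluate $\phi_I$ and $\phi_J$ at $T(x)$. Define
\[
f(x,y)=\big[\alpha-EA_I(\xi)\big]+\big[A_I(x)-P(\phi_I(x,\zeta,T(x))=1)\big]+\phi_I(1-\phi_J).
\]
Each of the three terms lies in $[0,1]$. For every $u$ that vanishes on $I$, we have $E_{u,u}A_I(X)=EA_I(\xi)$, and the conditional mean of $\phi_I$ given $X=x$ is $P(\phi_I(x,\zeta,T(x))=1)$. For such $u$ it follows that
\[
E_{u,u}f=\alpha-P_{u,u}(\phi_I=\phi_J=1).
\]
For $u=0$, the probability on the right is at most $E\min\{A_I(\xi),A_J(\xi)\}\le\alpha-\kappa$. Hence $E_{0,0}f\ge\kappa$. Lemma~\ref{lem_gauss}, applied to $f/3$, gives $E_{v,v}f\ge\frac13\kappa^2e^{-C_0^2r^2}$.
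\end{proof}

The third estimate is a tail bound. No function $\phi_J(\cdot,\cdot,T)$ is identically one, so there is a $c_0$ with $\phi_J(-c_0\one,-c_0\one,T)=0$ for all $J$ and $T$. The event $\phi_J^s=1$ then requires one of the at most $2m$ scores with index in $J$ to exceed $s-c_0$. Consequently,
\begin{equation}\label{tail}
W_u(\{\phi_J^s=1\})\le2m\,\Phi(c_0+r-s)\qquad\text{if }u_j\le r\text{ for all }j\in J .
\end{equation}

\subsection{Construction of the bounds}

Put $\bar\sigma(s)=\int_0^{\min\{s,1\}}\sigma(t)\,dt$, so that $\bar\sigma(s)\le\sigma(s)$. Let $r_0=\bar\sigma(1)/(2C_0)$. By the Gaussian tail bound, there is a $K\ge\max\{1,1/r_0\}$ with
\begin{equation}\label{K}
2m^2\,\Phi\big(c_0-(K-1)r\big)\le\tfrac16\kappa^2e^{-C_0^2r^2}\qquad\text{for all }r\ge r_0 .
\end{equation}
Define
\[
h(s)=\frac{\bar\sigma(s)\max\{1,s\}}{K\,\bar\sigma(1)} .
\]
This function is continuous and strictly increasing, with $h(0)=0$ and $h(s)=s/K$ for $s\ge1$. It does not depend on $\cB$. It satisfies
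\begin{equation}\label{h}
h(s)\le r_0\ \Rightarrow\ \sigma(s)\ge2C_0h(s),\qquad\qquad h(s)>r_0\ \Rightarrow\ s=Kh(s).
\end{equation}
Indeed, for $s\le1$ we have $h(s)\le\bar\sigma(s)/(2C_0)$, and for $s\ge1$ we have $\sigma(s)\ge\bar\sigma(1)=2C_0r_0$. The second implication holds because $h(1)\le r_0$.

Define $L$ by \eqref{bounds} and \eqref{neg}. The margin $\Delta_j$ is finite, by the choice of $c_0$, and non-decreasing in the data. Each line parallel to $(\one,\one)$ contains at most one point with $j\in R$ and $\Delta_j=0$, so these points form a null set. By Lemma~\ref{lem_neg}, $L$ is compatible and informative.

\subsection{Coverage}

Fix $\theta$ and a rule. Put $u_j=B\max\{\theta_j,0\}$ and $s_j=h^{-1}(u_j)$. Relabel so that $u_1\le\cdots\le u_m$, and let $J_j=\{1,\ldots,j\}$. Since $1\le B$ and $b\le B$, we have $X\le u+\xi$ and $Y\le u+\zeta$.

Suppose that $L_j\ge\theta_j$. If $\theta_j>0$, then \eqref{bounds} gives $\Delta_j>s_j$. If $\theta_j\le0$, then $s_j=0$ and \eqref{shift} holds, and the shifted data are still at most $(u+\xi,u+\zeta)$. In both cases
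\[
j\in R(u+\xi-s_j\one,\ u+\zeta-s_j\one,\ T).
\]
The non-coverage probability is therefore at most $W_u(\bigcup_jN_j)$, where
\[
N_j=\{\phi_{J_i}^{s_j}=1\text{ for all }i\ge j\}.
\]

Call the index $j$ essential if $(J_j,j)$ is essential. If $j$ is not essential, then $\phi_{J_j}=\phi_{J_{j-1}}$. Since the $s_j$ are non-decreasing, this gives $N_j\subseteq N_{j-1}$, with $N_0=\emptyset$. Only essential indices thus contribute to the union.

Let $k$ be the largest essential index with $u_k\le r_0$, and $l$ the smallest essential index with $u_l>r_0$. The union is contained in $N'\cup N''$, where
\[
N'=\bigcup_{j\le k}N_j,\qquad N''=\bigcup_{j\ge l}N_j .
\]
If $k$ or $l$ does not exist, the corresponding set is empty.

If $l$ exists, then $s_j=Ku_j$ for $j\ge l$ by \eqref{h}. Applying \eqref{tail} to each $J_j$, and then \eqref{K}, we get
\begin{equation}\label{e1}
W_u(N'')\le\tfrac16\kappa^2e^{-C_0^2u_l^2}\le\alpha .
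\end{equation}
If $k$ exists, then $N'\subseteq F(J_k,k,s_k)$. Lemma~\ref{lem_small}, \eqref{lip} and \eqref{h} give
\begin{equation}\label{e2}
W_u(N')\le\alpha-\sigma(s_k)+C_0u_k\le\alpha-C_0u_k .
\end{equation}
This finishes the proof unless both indices exist.

In that case no index strictly between $k$ and $l$ is essential, so $\phi_{J_{l-1}}=\phi_{J_k}$. Moreover, $N'\subseteq\{\phi_{J_k}=\phi_{J_l}=1\}$. Let $v$ agree with $u$ on $J_l\setminus J_k$ and vanish elsewhere. By \eqref{lip} and Lemma~\ref{lem_slack},
\begin{equation}\label{e3}
W_u(N')\le\alpha-\tfrac13\kappa^2e^{-C_0^2u_l^2}+C_0u_k .
\end{equation}
Averaging \eqref{e2} and \eqref{e3} gives $W_u(N')\le\alpha-\frac16\kappa^2e^{-C_0^2u_l^2}$. Adding the first inequality in \eqref{e1} yields $W_u(N'\cup N'')\le\alpha$.\qed

\section{Proof of Proposition~\ref{prop_two}}\label{app_two}

Under every rule, $Z_j=g\theta_j+U_j$, where $U=w_1\xi+w_2\zeta$ is standard bivariate normal with correlation $\rho$. Put $\tau=\sqrt{1-\rho^2}$.

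\subsection{Proof of Part (a)}

Compatibility and informativeness can be read off the formula. If $\theta_1\le0$, every non-coverage implies $U_1\ge z$, which has probability $\alpha$.

Let $\theta_1>0$ and $u=\bar g\theta_1$. Then $L_1\ge\theta_1$ is equivalent to $U_1\ge z+u$. Further, $L_2\ge\theta_2$ implies $U_1\ge z-u$ and $U_2\ge z$. The non-coverage probability is therefore at most $\alpha+f(u)$, where
\[
f(u)=P(U_1\ge z+u,\ U_2<z)-P(U_1<z-u,\ U_2\ge z).
\]
By symmetry $f(0)=0$, and $f(u)\to0$ as $u\to\infty$. Let $\varphi$ be the standard normal density, $a=z(1-\rho)/\tau$ and $\beta=\rho/\tau$. Then
\[
f'(u)=\varphi(z-u)\,\Phi(-a-\beta u)-\varphi(z+u)\,\Phi(a-\beta u).
\]
This has the sign of
\[
q(u)=2zu+\log\Phi(-a-\beta u)-\log\Phi(a-\beta u).
\]
The second derivative of $\log\Phi$ lies in $(-1,0)$. Hence $q'\ge2z$ if $\rho\le0$, and $q'\ge2z-2a\beta=2z/(1+\rho)$ if $\rho>0$. So $f'$ changes sign at most once, from negative to positive. Together with the values at $0$ and $\infty$, this gives $f\le0$.\qed

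\subsection{Proof of Part (b)}

Suppose that the claim fails for some $z_2<z$, and let $g$ refer to the given $b$. Then there are $\gamma\in(0,\bar g)$ and arbitrarily large $t$ with $\lambda((g+\gamma)t,z_2)\ge t$. Choose $b'\in\cB$ with $g'=w_1+w_2b'>\gamma$. Put $\theta=(t,0)$ and $s=t/\tau$.

The variables $V_1=(\xi_1-\rho\xi_2)/\tau$, $V_2=(\zeta_1-\rho\zeta_2)/\tau$ and $Z_2$ are independent and standard normal. Consider the rule that uses $b$ if $V_1\ge w_1\gamma s$, and $b'$ otherwise. When $b$ is used,
\[
Z_1=gt+\rho Z_2+\tau(w_1V_1+w_2V_2),
\]
and the same holds with $g'$ when $b'$ is used. Let $c=(|z_2|+z)/(\tau w_2)$ and define
\begin{align*}
p_1&=P\big(V_1\ge w_1\gamma s,\ \ V_2\ge w_2\gamma s+c,\ \ z_2\le Z_2<z\big),\\
p_2&=P\big(V_1\ge w_1\gamma s,\ \ V_2\le c-(g+w_1^2\gamma)s/w_2\big),\\
p_3&=P\big(w_1V_1+w_2V_2\le z/\tau-g's\big).
\end{align*}
On the event in $p_1$, the hypothesis $H_2$ is not rejected and $Z_1\ge(g+\gamma)t$, so that $L_1'\ge t$. Since $\rho\ge0$, the event $\{Z_1<z,\ Z_2\ge z\}$ is contained in the union of the events in $p_2$ and $p_3$. Hence $H_2$ is rejected with probability at least $\alpha-p_2-p_3$, and the non-coverage probability is at least $\alpha+p_1-p_2-p_3$.

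As $s\to\infty$, the quantities $-2s^{-2}\log p_i$, $i=1,2,3$, tend to
\[
\gamma^2,\qquad w_1^2\gamma^2+\frac{(g+w_1^2\gamma)^2}{w_2^2},\qquad g'^2 .
\]
The second limit exceeds $\gamma^2$ because $w_1\ge w_2$, and the third does by the choice of $b'$. Thus $p_1>p_2+p_3$ for large $t$, which contradicts validity.\qed

\end{document}
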